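\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\top}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\renewcommand\algorithmicrequire{\textbf{input}}

\title{Linear regression without correspondence for arbitrary covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression without correspondence is NP-hard even in the absence of noise, and the known efficient algorithms need special covariates, such as Gaussian ones. This article treats arbitrary covariates, assuming that the weight vector is slightly perturbed at random and that the responses are accurate to polynomially many bits. First, for worst-case covariates, recovery is shown to be equivalent to graph isomorphism under randomized polynomial-time reductions. In particular, it takes quasi-polynomial time in every dimension. Next, for i.i.d.~finite-precision covariates from any distribution, the linear function is learned with polynomial time and sample size. Finally, the optimal distribution-free error rate with $n$ samples in dimension $d$ is shown to be $\Theta(\min\{1,\sqrt{d^3/n}\})$, and the quasi-polynomial algorithm attains it.
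\end{abstract}

\section{Introduction}

Suppose we are given covariates $x_1,\dots,x_n\in\R^d$ and responses
\begin{equation}
 y_i \ =\ \bar w^\T x_{\bar\pi(i)}+\varepsilon_i\,,\quad i\in[n]:=\{1,\dots,n\}\,,
 \label{eq:model}
\end{equation}
where the weight vector $\bar w$, the permutation $\bar\pi$, and the errors $\varepsilon_i$ are unknown. The task is to recover $\bar w$. In matrix form, $y=\bar\Pi X\bar w+\varepsilon$, where $X$ has rows $x_i^\T$ and $\bar\Pi$ is a permutation matrix.

Hsu, Shi, and Sun~\cite{hss} showed that the noiseless problem is strongly NP-hard, and also that it can be solved in polynomial time when the covariates are Gaussian. But covariates are often binary, categorical, repeated, or fixed by an experimental design. We ask how much time and how many samples are needed when the covariates are arbitrary.

In the spirit of smoothed analysis~\cite{st}, we place a mild assumption on $\bar w$ instead. Call a random vector $\bar w$ \emph{$\tau$-smooth} if
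\[
 \Pr(|a^\T\bar w|\le t)\ \le\ t/\tau\quad\text{for every unit vector $a$ and every $t>0$}\,.
\]
For example, any fixed vector plus a $\mathrm N(0,\tau^2I_d)$ perturbation is $\tau$-smooth. The precision we need grows only with $\log(1/\tau)$, so the perturbation may be exponentially small. The permutation and the errors may be chosen by an adversary who sees $\bar w$, subject to a known bound $\|\varepsilon\|_2\le\eta$. Inputs are rational, rounding counts as part of $\varepsilon$, and time is measured in bit operations.

Some ambiguity is unavoidable. A \emph{symmetry} of $X$ is a permutation matrix $S$ that maps the column space of $X$ to itself. We call $w'$ \emph{equivalent} to $\bar w$ if $Xw'=SX\bar w$ for some symmetry $S$. Equivalent vectors produce the same multiset of responses.

\paragraph{Prior works.}
Unnikrishnan et al.~\cite{uhv} settle uniqueness for generic covariates. Pananjady et al.~\cite{pwc16} prove NP-hardness and study the signal-to-noise ratio needed with Gaussian covariates; sharper thresholds are in~\cite{lwx,gwx}. The approximation scheme of~\cite{hss} and the algebraic method of~\cite{tsakiris} take time exponential in $d$. The polynomial-time algorithm of~\cite{hss}, like that of~\cite{ahss}, uses lattice basis reduction~\cite{lll}. Its analysis follows Frieze~\cite{frieze} and shows that all short vectors of a certain lattice are multiples of the solution. Later lattice algorithms for regression~\cite{gkz,szb} also rely on continuous random covariates.

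The closest result for non-random covariates is due to Connelly, Gortler, and Theran~\cite{cgt}. They recover a $3$-connected graph, placed at random on a line, from its unlabeled edge lengths. Their method finds integer relations among the responses, as does the hidden subset sum attack of Nguyen and Stern~\cite{ns}. This requires the covariates to satisfy small integer relations.

With $d$ response vectors that share a permutation, the permuted column space is visible, and Pananjady et al.~\cite{pwc17} match rows by sorting leverage scores, provided these are distinct. Matching two given subspaces is the code equivalence problem, whose reductions from and to graph isomorphism are known~\cite{pr,bremner,bardet}. We use both ideas, after showing that one response vector is enough to reveal the permuted column space.

\paragraph{Contributions.}
\begin{enumerate}
\item For \emph{every} matrix $X$, a deterministic polynomial-time algorithm recovers the column space of $\bar\Pi X$ from $X$ and $y$ (Theorem~\ref{thm:space}). It needs no arithmetic or genericity condition on $X$.

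\item Recovering $\bar w$ up to equivalence reduces to graph isomorphism, and graph isomorphism reduces back to it (Theorems~\ref{thm:gi} and~\ref{thm:hard}). So this NP-hard problem has quasi-polynomial smoothed complexity, by Babai's theorem~\cite{babai}.

\item When the covariates are i.i.d.~from \emph{any} distribution on finite-precision vectors, no isomorphism test is needed. A polynomial-time algorithm predicts accurately on all but an $\epsilon$ fraction of the distribution from $\mathrm{poly}(d,1/\epsilon)$ samples (Theorem~\ref{thm:poly}). The main step is an anti-concentration inequality for leverage scores that holds for all such distributions.

\item The smallest fraction of errors that can be guaranteed for all distributions is $\Theta(\min\{1,\sqrt{d^3/n}\})$ (Theorem~\ref{thm:rate}). The sample complexity is thus $\Theta(d^3/\epsilon^2)$, compared with $O(d/\epsilon)$ when the correspondence is known.
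\end{enumerate}

Like the lattice algorithm of~\cite{hss}, our algorithms need exponentially small errors. Some assumption on $\bar w$ is necessary: without one, the worst-case problem is NP-hard, and the distribution-free problem needs $\exp(\Omega(d^{1/3}))$ samples (Remark~\ref{rem:smooth}).

Throughout, $n\ge2$, and $C,c>0$ are absolute constants that may change from line to line. We write $A^\dag$ for the pseudoinverse of $A$, and $s(A)$ for its smallest non-zero singular value (with $s(0):=1$). The orthogonal projections onto the column spaces of $X$ and $\bar\Pi X$ are
\[
 H\ :=\ XX^\dag\qquad\text{and}\qquad \bar H\ :=\ \bar\Pi H\bar\Pi^\T\,.
\]

\section{Lattice algorithm for the permuted column space}
\label{sec:space}

This section shows how to compute $\bar H$ without knowing $\bar\Pi$.

\subsection{Algorithm}

Algorithm~\ref{alg:space} looks for small integer matrices $Z$ such that $Zy$ is very close to $V:=\range(X)$. One such matrix is $\bar\Pi^\T$. For general $X$ there can be many others, and basis reduction need not find $\bar\Pi^\T$. However, since $\bar w$ is smooth, any such $Z$ must map \emph{all} of $\bar\Pi V$ close to $V$. Moreover, $\bar\Pi^\T$ is a linear combination of the matrices that are found. So $\bar\Pi V$ is, approximately, the set of vectors that all of these matrices map into $V$.

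\begin{algorithm}[h]
\caption{Find permuted projection}
\label{alg:space}
\begin{algorithmic}[1]
\REQUIRE Covariates $X$; responses $y$; error bound $\eta>0$; accuracy $\gamma\in(0,1)$.
\STATE Let $R:=2^{n^2}$, $L:=(nR)^{n^2}$, and $m:=\lceil\log_2(2/\gamma)\rceil$.
\STATE Compute a reduced basis~\cite{lll} $b_1,\dots,b_{n^2}$ of the lattice
\[
 \bigl\{\bigl(Z,\ \eta^{-1}(I-H)Zy\bigr): Z\in\Z^{n\times n}\bigr\}\ \subset\ \R^{n^2+n}\,.
\]
Let $Z_i$ be the matrix part of $b_i$, and let $b_1^*,\dots,b_{n^2}^*$ be the Gram--Schmidt vectors.
\STATE Let $r$ be the largest index with $\|b_r^*\|_2^2\le n+1$, and let $Q:=L^2\sum_{i=1}^r Z_i^\T(I-H)Z_i$.
\RETURN $\hat H:=(I+(2Q)^m)^{-1}$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:space}
There is an absolute constant $C$ with the following property. Let $X\in\mathbb Q^{n\times d}$ be arbitrary, let $\bar w$ be $\tau$-smooth, let $\gamma,\delta\in(0,1)$, and suppose
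\begin{equation}
 \eta\ \le\ 2^{-Cn^4}\,\gamma\,\delta\,\tau\,s(X)\,.
 \label{eq:eta}
\end{equation}
With probability at least $1-\delta$ over $\bar w$, for every $\bar\Pi$ and every $\|\varepsilon\|_2\le\eta$, Algorithm~\ref{alg:space} returns $\hat H$ with $\|\hat H-\bar H\|_2\le\gamma$.
\end{theorem}

\begin{remark}
Condition~\eqref{eq:eta} does not involve the bit length of $X$. So a real matrix of full column rank can be rounded, with the rounding error charged to $\varepsilon$. For Gaussian covariates no perturbation is needed: by rotation invariance, $\bar w$ may be taken uniform on a sphere, which makes it $\Omega(\|\bar w\|_2/\sqrt d)$-smooth.
\end{remark}

The first lemma is deterministic. Discarding the last vectors of a reduced basis is a standard device; see, e.g.,~\cite{vh}.

\begin{lemma}
\label{lem:basis}
For each $i\le r$, we have $\|Z_i\|_F\le R$ and $\|(I-H)Z_iy\|_2\le R\eta$. Moreover, $Q\succeq I-\bar H$.
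\end{lemma}
\begin{proof}
Since $(I-H)\bar\Pi^\T y=(I-H)\bar\Pi^\T\varepsilon$, the lattice vector with matrix part $\bar\Pi^\T$ has squared length at most $n+1$. A lattice vector whose last non-zero coefficient has index $j$ has length at least $\|b_j^*\|_2$. Hence $r$ exists, and $\bar\Pi^\T=\sum_{i\le r}a_iZ_i$ for some $a\in\Z^r$. A reduced basis satisfies $\|b_i\|_2^2\le2^{r-1}\|b_r^*\|_2^2\le R^2$ for $i\le r$ \cite[Proposition~1.6]{lll}. This gives the first claim.

The Gram matrix $\Gamma$ of $Z_1,\dots,Z_r$ is integral and positive definite, so $\det\Gamma\ge1$. Its eigenvalues are at most $\tr\Gamma\le(nR)^2$, so the smallest is at least $(nR)^{-2(n^2-1)}$. Since $a^\T\Gamma a=\|\bar\Pi\|_F^2=n$, we get $\|a\|_2\le L$. By Cauchy--Schwarz, every $v\in\R^n$ satisfies
\[
 \|(I-\bar H)v\|_2^2\ =\ \|(I-H)\bar\Pi^\T v\|_2^2\ \le\ \|a\|_2^2\sum_{i\le r}\|(I-H)Z_iv\|_2^2\ \le\ v^\T Qv\,.\qedhere
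\]
\end{proof}

The second lemma is the only place where smoothness is used.

\begin{lemma}
\label{lem:smooth}
With probability at least $1-\delta$, every $Z\in\Z^{n\times n}$ with $\|Z\|_F\le R$ satisfies
\[
 \|(I-H)ZX\|_2\ \le\ \frac{(3R)^{n^2}}{\delta\tau}\,\|(I-H)ZX\bar w\|_2\,.
\]
\end{lemma}
\begin{proof}
Fix $Z$, and let $a$ be a top right singular vector of $M:=(I-H)ZX$. Then $\|M\bar w\|_2\ge\|M\|_2|a^\T\bar w|$, so the inequality fails with probability at most $\delta/(3R)^{n^2}$. There are at most $(3R)^{n^2}$ choices of $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Assume the event of Lemma~\ref{lem:smooth}, which does not depend on $\bar\Pi$ or $\varepsilon$. By Lemma~\ref{lem:basis}, for $i\le r$,
\[
 \|(I-H)Z_i\bar\Pi X\bar w\|_2\ \le\ \|(I-H)Z_iy\|_2+\|Z_i\varepsilon\|_2\ \le\ 2R\eta\,.
\]
Every unit vector $v\in\bar\Pi V$ equals $\bar\Pi Xu$ for some $\|u\|_2\le1/s(X)$. Applying Lemma~\ref{lem:smooth} to each $Z_i\bar\Pi$ gives
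\[
 \sqrt{v^\T Qv}\ \le\ nL\cdot\frac{(3R)^{n^2}}{\delta\tau}\cdot\frac{2R\eta}{s(X)}\ \le\ \frac\gamma2\,,
\]
by~\eqref{eq:eta}. Let $k:=\rank X$. It follows that the $k$ smallest eigenvalues of $Q$ are at most $\gamma^2/4$. The others are at least $1$, because $Q\succeq I-\bar H$.

Let $P$ project onto the span of the eigenvectors of the $k$ smallest eigenvalues. Every unit vector $v$ in the range of $P$ has $\|(I-\bar H)v\|_2^2\le v^\T Qv\le\gamma^2/4$. Since $P$ and $\bar H$ have equal rank, $\|P-\bar H\|_2=\|(I-\bar H)P\|_2\le\gamma/2$. Finally, the eigenvalues of $2Q$ are at most $1/2$ on the range of $P$ and at least $2$ on its orthogonal complement. So $\|\hat H-P\|_2\le2^{-m}\le\gamma/2$.
\end{proof}

For integer covariates, the approximation can be rounded to the exact answer.

\begin{lemma}
\label{lem:int}
If $A\in\Z^{n\times d}$ has entries of magnitude at most $2^b$, then distinct entries of $AA^\dag$ differ by at least $(n4^b)^{-n}$, and $s(A)\ge(nd4^b)^{-n}$.
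\end{lemma}
\begin{proof}
Assume $A\ne0$, and let $A_1$ consist of a maximal set of independent columns. The entries of $AA^\dag=A_1(A_1^\T A_1)^{-1}A_1^\T$ have the common denominator $\det(A_1^\T A_1)\le(n4^b)^n$. The matrix $A^\T A$ has at most $n$ non-zero eigenvalues. Each is at most $nd4^b$, and their product is a positive integer.
\end{proof}

So for such $X$, if we take $\gamma=\gamma_b:=(n4^b)^{-n}/3$ and replace each entry of $\hat H$ by the nearest entry of $H$, we obtain $\bar H$ exactly.

\begin{remark}
The proof of Theorem~\ref{thm:space} uses only that $\bar\Pi$ is integral and orthogonal, so it also allows unknown signs. In real phase retrieval, $y=|X\bar w|+\varepsilon$, and $\bar\Pi$ is a diagonal sign matrix. For integer $X$, comparing the signs of $\hat H_{ij}$ and $H_{ij}$ whenever $H_{ij}\neq0$ determines $\bar\Pi$ up to sign changes that preserve $V$. Thus smoothed real phase retrieval takes polynomial time for every integer measurement matrix.
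\end{remark}

\paragraph{Running time.}
Basis reduction is applied once, to a rational lattice of rank $n^2$. The remaining steps are exact linear algebra on numbers of polynomial length. The total time is polynomial in the bit lengths of $X$, $y$, $\eta$, and $\gamma$.

\section{Equivalence with graph isomorphism}
\label{sec:gi}

It remains to align $H$ with $\bar H$. We show that an isomorphism test suffices for this and that, for worst-case $X$, it cannot be avoided.

\subsection{Algorithm}

Algorithm~\ref{alg:gi} treats the two projections as complete graphs with colored vertices and edges.

\begin{algorithm}[h]
\caption{Recovery for arbitrary covariates}
\label{alg:gi}
\begin{algorithmic}[1]
\REQUIRE $X$, $y$, $\eta$, $\gamma$ as in Algorithm~\ref{alg:space}.
\STATE Run Algorithm~\ref{alg:space} to obtain $\hat H$.
\STATE Sort the entries of $H$, split the list at every gap larger than $2\gamma$, and give each group a color.
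\STATE Give each entry of $\hat H$ the color of a nearest entry of $H$.
\STATE Find a permutation matrix $\hat\Pi$ such that $\hat\Pi H\hat\Pi^\T$ and $\hat H$ have the same color in every position.
\RETURN $\hat\Pi$ and $\hat w:=X^\dag\hat\Pi^\T y$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:gi}
Under the hypotheses of Theorem~\ref{thm:space}, with probability at least $1-\delta$, Algorithm~\ref{alg:gi} returns $(\hat w,\hat\Pi)$ with the following properties.
\begin{enumerate}
\item $\|X\hat w-\hat\Pi^\T y\|_2\le\eta+2n^3\gamma\|y\|_2$.
\item If distinct entries of $H$ differ by more than $2\gamma$, then $\hat\Pi^\T\bar\Pi$ is a symmetry of $X$, and $\|\hat w-w'\|_2\le\eta/s(X)$ for some $w'$ equivalent to $\bar w$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose $\|\hat H-\bar H\|_2\le\gamma$. The number $\bar H_{ij}$ is an entry of $H$ within $\gamma$ of $\hat H_{ij}$. An entry of $H$ nearest to $\hat H_{ij}$ is therefore within $2\gamma$ of $\bar H_{ij}$, and has the same color. So $\bar\Pi$ is a valid choice in Step~4.

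Entries of one color differ by at most $2n^2\gamma$. Hence any valid choice has $\|\hat\Pi H\hat\Pi^\T-\bar H\|_2\le2n^3\gamma$, and
\[
 \|X\hat w-\hat\Pi^\T y\|_2\ =\ \|(I-\hat\Pi H\hat\Pi^\T)y\|_2\ \le\ \|(I-\bar H)\varepsilon\|_2+2n^3\gamma\|y\|_2\,.
\]
Under the condition in the second claim, each color is a single value, so $S:=\hat\Pi^\T\bar\Pi$ commutes with $H$ and is a symmetry. Then $w':=X^\dag SX\bar w$ satisfies $Xw'=SX\bar w$, and $\hat w-w'=X^\dag\hat\Pi^\T\varepsilon$.
\end{proof}

The converse holds even for binary covariates, a standard Gaussian weight vector, and any polynomial precision. It is proved in Appendix~\ref{app:hard}.

\begin{theorem}
\label{thm:hard}
Suppose there are a polynomial $p$ and a randomized polynomial-time algorithm with the following guarantee. Whenever $X\in\{0,1\}^{n\times d}$, $\bar w\sim\mathrm N(0,I_d)$, and $y$ follows~\eqref{eq:model} with $\|\varepsilon\|_2\le2^{-p(n)}$, the algorithm finds $(\hat w,\hat\Pi)$ with $\|X\hat w-\hat\Pi^\T y\|_2\le n^{-5}$ with probability at least $2/3$. Then graph isomorphism is in $\mathsf{RP}$.
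\end{theorem}

\paragraph{Running time.}
Finding an isomorphism of colored graphs reduces in polynomial time to deciding isomorphism of simple graphs~\cite{kst}, and the latter takes time $\exp((\log n)^{O(1)})$~\cite{babai}. All other steps take polynomial time. If the diagonal entries of $H$ receive distinct colors, Step~4 is just sorting, as in~\cite{pwc17}.

\section{Polynomial-time algorithm for arbitrary covariate distributions}
\label{sec:poly}

In this section and the next, $x_1,\dots,x_n$ are i.i.d.~draws from an unknown distribution $\cD$ on integer vectors with entries of magnitude at most $2^b$. After scaling, this covers all fixed-point data. The vector $\bar w$ is $\tau$-smooth and independent of the covariates.

The sample may miss some directions, so we cannot ask for all of $\bar w$. Instead, for a tolerance $\alpha>0$, we measure the error by
\[
 \err_\alpha(\hat w)\ :=\ \Pr_{x\sim\cD}\bigl(|\hat w^\T x-\bar w^\T x|>\alpha\bigr)\,.
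\]
We assume that
\begin{equation}
 \eta\ \le\ 2^{-p(n,d,b)}\min\{\tau,\alpha\}
 \label{eq:prec}
\end{equation}
for a sufficiently large fixed polynomial $p$. By Lemma~\ref{lem:int}, this implies~\eqref{eq:eta} with $\gamma=\gamma_b$ and $\delta=1/n$. The sample sizes below do not depend on $b$, $\tau$, or $\alpha$.

\subsection{Algorithm}

Let $z_i:=(1,x_i)\in\R^{d+1}$ and $\Sigma:=\sum_{i=1}^nz_iz_i^\T$. The \emph{leverage score} of index $i$ is $\ell_i:=z_i^\T\Sigma^\dag z_i$. Its \emph{label} is the pair consisting of $\ell_i$ and the multiplicity of $x_i$ in the sample.

Labels can be computed from $H$ alone. Indeed, $\ell_i$ is the $i$-th diagonal entry of the projection onto the span of $\range(H)$ and the all-ones vector, and $x_i=x_j$ exactly when rows $i$ and $j$ of $H$ agree. The same computation applied to $\bar H$ assigns to $y_i$ the label of $x_{\bar\pi(i)}$.

Labels need not be distinct. Algorithm~\ref{alg:poly} therefore adds up the covariates and the responses that share a label, which gives one linear equation per label.

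\begin{algorithm}[h]
\caption{Recovery for i.i.d.~covariates}
\label{alg:poly}
\begin{algorithmic}[1]
\REQUIRE Integer covariates $X$; responses $y$; error bound $\eta>0$.
\STATE Run Algorithm~\ref{alg:space} with $\gamma=\gamma_b$, and round each entry of $\hat H$ to the nearest entry of $H$.
\STATE Label the covariates using $H$, and the responses using the rounded matrix.
\STATE For each label, form a row of $A$ by summing the covariates with that label, and the corresponding entry of $u$ by summing the responses with that label.
\RETURN $\hat w:=A^\dag u$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:poly}
Algorithm~\ref{alg:poly} runs in polynomial time. For every $\cD$, under~\eqref{eq:prec}, it returns $\hat w$ with
\[
 \E\,\err_\alpha(\hat w)\ \le\ C\left(\frac{d^8\log^3n}{n}\right)^{1/6}.
\]
\end{theorem}

\begin{remark}
The proof bounds the expected mass of $\cD$ outside the row space of $A$. If every proper subspace of $\R^d$ has mass at most $1-\rho$, then by Markov's inequality, $\mathrm{poly}(d,1/\rho,1/\delta)$ samples give $A$ full column rank with probability $1-\delta$. In that case $\bar w$ itself is recovered, even if $\cD$ is highly symmetric.
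\end{remark}

Let $W$ be the row space of $A$. We show that most covariates lie in $W$, in two steps: leverage scores are rarely tied, and few groups of tied points have a member outside $W$. The standard tools that we use are collected in Appendix~\ref{app:tools}. Let $D:=(d+1)(d+2)/2\le3d^2$ be the dimension of the space of symmetric matrices of order $d+1$.

\begin{lemma}
\label{lem:ties}
For every $\cD$, we have $\Pr(x_1\ne x_2\text{ and }\ell_1=\ell_2)\le C(d^2/n)^{1/3}$.
\end{lemma}
\begin{proof}
We may assume $n\ge D$. For a positive semidefinite $\Sigma$, define the linear space
\[
 \cT(\Sigma)\ :=\ \{\Delta=\Delta^\T:\ \range\Delta\subseteq\range\Sigma,\ \tr(\Sigma^\dag\Delta)=0\}\,.
\]
The event in the lemma says that $z_1z_1^\T-z_2z_2^\T$ is a non-zero element of $\cT(\Sigma)$. We claim that for positive semidefinite $\Sigma$ and $\Sigma'$,
\begin{equation}
 \Sigma'-\Sigma\in\cT(\Sigma)\cap\cT(\Sigma')\quad\Longrightarrow\quad\Sigma'=\Sigma\,.
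 \label{eq:unique}
\end{equation}
Indeed, the hypothesis forces the two ranges to agree. On this common range, the eigenvalues $\mu_j>0$ of $\Sigma^{-1}\Sigma'$ satisfy $\sum_j(\mu_j-1)=0=\sum_j(1-1/\mu_j)$. So $\sum_j(\mu_j+1/\mu_j-2)=0$, and every $\mu_j$ equals $1$.

\emph{Passing to a second sample.}
Draw an independent copy $z_1',\dots,z_n'$ of the sample, and set
\[
 \Delta_i:=z_iz_i^\T-z_i'z_i'^\T\,,\qquad J:=\{i\in[n]:\Delta_i\in\cT(\Sigma)\setminus\{0\}\}\,.
\]
Apply Lemma~\ref{lem:vc} to $(\Delta_i)_{i\le n}$, and again to $(z_{2i-1}z_{2i-1}^\T-z_{2i}z_{2i}^\T)_{i\le n/2}$. Both are i.i.d.~sequences with the same marginal law, and the lemma is uniform over subspaces. By exchangeability, the probability we want is thus at most $\E|J|/n+C\sqrt{D/n}$. It suffices to prove $\E|J|\le CD^{1/3}n^{2/3}$.

Swapping $z_i$ with $z_i'$ preserves the joint law and changes only the sign of $\Delta_i$. So we may fix the pairs and take $\Sigma=\Sigma_0+\frac12\sum_i\xi_i\Delta_i$, where $\Sigma_0:=\frac12\sum_i(z_iz_i^\T+z_i'z_i'^\T)$ and the $\xi_i$ are independent uniform signs.

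\emph{Counting subspaces.}
Call a subspace $K$ \emph{$B$-rich} if the family $(\Delta_i)_{i\le n}$ contains $B$ disjoint bases of $K$. Let $\dim K=k\ge1$. Given $j$ independent vectors in $K$, each of these bases has at least $k-j$ members outside their span. So at least $B^kk!$ ordered $k$-tuples of indices give a basis of $K$. Hence there are at most $(n/B)^k/k!$ subspaces of dimension $k$ that are $B$-rich.

Fix one such $K$ together with $B$ disjoint bases, and condition on the signs outside these bases. The possible values of $\Sigma$ now differ by elements of $K$. By~\eqref{eq:unique}, at most one of them satisfies $K\subseteq\cT(\Sigma)$. By Lemma~\ref{lem:halasz}, that value has probability at most $B^{-k/2}$. Therefore, with $\lambda:=nB^{-3/2}$,
\begin{equation}
 \Pr\bigl(\cT(\Sigma)\text{ contains a $B$-rich subspace of dimension }k\bigr)\ \le\ \lambda^k/k!\,.
 \label{eq:rich}
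\end{equation}

\emph{Bounding $|J|$.}
Set $J_1:=J$. For $B\ge2$, obtain $J_B\subseteq J_{B-1}$ by applying Lemma~\ref{lem:core} to $(\Delta_i)_{i\in J_{B-1}}$. The span of $(\Delta_i)_{i\in J_B}$ is a $B$-rich subspace of $\cT(\Sigma)$; let $k_B$ be its dimension. Since $J_B$ is empty for $B>n$,
\[
 |J|\ \le\ \sum_{B\ge2}B(k_{B-1}-k_B)\ \le\ 2\sum_{B\ge1}k_B\,.
\]
By~\eqref{eq:rich} and $k!\ge(k/e)^k$, we have $\E k_B\le2e\lambda+\sum_{k>2e\lambda}k(e\lambda/k)^k\le4e\lambda$. Also $k_B\le D$. Splitting the sum at $B=(n/D)^{2/3}$ gives
\[
 \E|J|\ \le\ 2\sum_{B\ge1}\min\{D,\ 4enB^{-3/2}\}\ \le\ CD^{1/3}n^{2/3}\,.\qedhere
\]
\end{proof}

A \emph{cell} is a maximal set of indices with the same leverage score. Each cell is a union of label classes, so the sum of its covariates lies in $W$.

\begin{lemma}
\label{lem:cells}
With probability at least $1-1/n$, at most $M:=Cd^2\log n$ cells contain a covariate outside $W$.
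\end{lemma}
\begin{proof}
Fix a pool of $2n$ points, from which the sample is selected as in Lemma~\ref{lem:pool}. The level sets of $z\mapsto z^\T\Sigma^\dag z$ partition the pool, and they induce the cells on the sample. This partition is determined by the span of the matrices $z_iz_i^\T-z_jz_j^\T$ with $i,j$ in a common part: two indices share a part exactly when their matrix lies in that span. So at most $(2n)^{2D}$ partitions can arise.Fix one partition, and select each pool point by a fair coin. Reveal the coins one part at a time. Let $W_t$ be the span of the sums of the selected points in the parts before part $t$. Call part $t$ a \emph{trial} if one of its selected points is outside $W_t$. Call it a \emph{success} if the sum of its selected points is outside $W_t$.

If part $t$ has any pool point outside $W_t$, then flipping that point's coin shows that success has conditional probability at least $1/2$. Every success is a trial, so this remains true conditionally on a trial. It follows that $(4/3)^{\#\text{trials}}\,2^{-\#\text{successes}}$ is a supermartingale. There are at most $d$ successes, so
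\[
 \Pr(\#\text{trials}\ge M)\ \le\ 2^d(3/4)^M\,.
\]
For the partition that actually arises, $W_t\subseteq W$, so every cell with a covariate outside $W$ is a trial. The failure probability is thus at most $2\sqrt n\,(2n)^{2D}2^d(3/4)^M\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
With probability at least $1-1/n$, Step~1 finds $\bar H$. Then $u=A\bar w+\varepsilon'$ with $\|\varepsilon'\|_2\le\sqrt n\,\eta$. Every $x\in W$ in the support of $\cD$ therefore satisfies
\[
 |x^\T(\hat w-\bar w)|\ =\ |x^\T A^\dag\varepsilon'|\ \le\ \sqrt{nd}\,2^b\eta/s(A)\ \le\ \alpha\,,
\]
by Lemma~\ref{lem:int} and~\eqref{eq:prec}. It remains to bound $\E\,\cD(\R^d\setminus W)$.

Call index $i$ \emph{mixed} if some covariate different from $x_i$ has the same label. If $i$ is not mixed, then its row of $A$ is a positive multiple of $x_i$, so $x_i\in W$. Suppose a cell has $m$ mixed indices. Since labels include multiplicities, no single vector accounts for more than half of them. So the cell has at least $m^2/2$ ordered pairs $(i,j)$ with $x_i\ne x_j$.

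Let $T$ be the number of such pairs over all cells. On the event of Lemma~\ref{lem:cells}, Cauchy--Schwarz shows that at most $\sqrt{2MT}$ covariates lie outside $W$. Lemma~\ref{lem:ties} gives $\E T\le Cn^2(d^2/n)^{1/3}$. By Lemma~\ref{lem:vc} and Jensen's inequality,
\[
 \E\,\cD(\R^d\setminus W)\ \le\ C\sqrt{d^2\log n}\,(d^2/n)^{1/6}+\frac1n+C\sqrt{d/n}\,.\qedhere
\]
\end{proof}

\paragraph{Running time.}
Apart from the call to Algorithm~\ref{alg:space}, the algorithm uses only sorting and exact rational linear algebra.

\section{Optimal error rate for arbitrary covariate distributions}
\label{sec:rate}

We keep the setting of Section~\ref{sec:poly} and determine the best possible error up to a constant factor.

\begin{theorem}
\label{thm:rate}
There are absolute constants $C,c>0$ such that the following hold.
\begin{enumerate}
\item For every $\cD$, under~\eqref{eq:prec}, Algorithm~\ref{alg:gi} with $\gamma=\gamma_b$ returns $\hat w$ with
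\[
 \E\,\err_\alpha(\hat w)\ \le\ C\sqrt{d^3/n}\,.
\]
\item Let $d\ge3$, let $\cD$ be uniform on the coordinate vectors $e_1,\dots,e_d$, let $\bar w\sim\mathrm N(0,\tau^2I_d)$, and let $\alpha\le\tau$. Every estimator that is given $X$ and the exact responses in sorted order has
\[
 \E\,\err_\alpha(\hat w)\ \ge\ c\min\bigl\{1,\sqrt{d^3/n}\bigr\}\,.
\]
\end{enumerate}
\end{theorem}

With known correspondence, errors occur only outside the span of the sample, which has expected mass at most $d/(n+1)$. So the loss of correspondence raises the sample complexity from linear to cubic in $d$. The worst case, up to constants, is a single categorical variable. We do not know whether the optimal rate can be attained in polynomial time.

The upper bound rests on a fact about symmetries of random samples. Each symmetry of $X$ comes from a linear map that permutes the covariates. Such a map is specified by the images of $d$ points, but each point that it moves forces a coincidence between two multiplicities. So it is unlikely to move many distinct points. A basis packing argument then shows that, among the points of large mass, only a fixed set of $O(d)$ can be moved. Coincidences within that set give the rate $\sqrt{d^3/n}$, and the same coincidences give the lower bound. Appendix~\ref{app:rate} contains the complete proof.

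\begin{remark}
\label{rem:smooth}
Without smoothness, no polynomial sample size suffices. Let $\cD$ and $\bar w$ both be uniform on $\{\pm1\}^d$, and let $n\le\exp(cd^{1/3})$. By Hoeffding's inequality, with probability $1-o(1)$ as $d\to\infty$, all noiseless responses are integers of magnitude at most $d^{2/3}$. For small $c$, there are at most $(n+1)^{2d^{2/3}+1}\le2^{d/2}$ such multisets. The predictions of two distinct sign vectors differ by at least $2$ on at least half of $\cD$, so any one output has $\err_{1/2}<1/4$ for at most one $\bar w$. Hence every estimator given sorted responses has $\err_{1/2}\ge1/4$ with probability $1-o(1)$.
\end{remark}

\appendix

\section{Graph isomorphism hardness}
\label{app:hard}

The reduction adapts the encoding of graphs as codes in~\cite{pr}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $G_1$ and $G_2$ be simple graphs on $[d]$, $d\ge3$, with the same number of edges. Let $X_j$ have two rows $e_v$ for each vertex $v$, and one row $e_u+e_v$ for each edge $\{u,v\}$ of $G_j$. Both matrices have $n\ge2d$ rows.

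Sample $w\sim\mathrm N(0,I_d)$ to sufficient precision, and let $y$ be a rational vector within $\min\{2^{-p(n)},n^{-5}\}$ of $X_2w$. Run the algorithm on $(X_1,y)$, stopping it if it exceeds its time bound. Let $\sigma(v)$ index a coordinate of $w$ nearest to $\hat w_v$, and accept if $\sigma$ is an isomorphism from $G_1$ to $G_2$. Non-isomorphic graphs are never accepted.

Suppose the graphs are isomorphic. Then $X_2w=\bar\Pi X_1\bar w$, where $\bar w$ is a fixed rearrangement of the coordinates of $w$. So the algorithm succeeds with probability at least $2/3$.

Let $\kappa:=1/(10d^4)$. The difference of any two of the numbers $w_v$ and $w_u+w_v$ ($u<v$) is Gaussian with variance at least one, and there are at most $d^4/2$ such pairs. So with probability at least $19/20$, these numbers are more than $\kappa$ apart.

When both events occur, $\hat\Pi$ matches each entry of $X_1\hat w$ to an entry of $X_2w$ within $2n^{-5}\le\kappa/4$. The two rows $e_v$ of $X_1$ must then be matched to equal rows of $X_2$, which can only be the two rows $e_{\sigma(v)}$. Thus $\sigma$ is a bijection, and edge rows are matched to edge rows. If the edge $\{u,v\}$ is matched to $\{u',v'\}$, then
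\[
 |w_{\sigma(u)}+w_{\sigma(v)}-w_{u'}-w_{v'}|\ \le\ 3\kappa/4\,,
\]
so $\{u',v'\}=\{\sigma(u),\sigma(v)\}$. Hence we accept with probability more than $1/2$.
\end{proof}

\section{Probability inequalities and basis packing}
\label{app:tools}

\paragraph{Sampling.}

\begin{lemma}
\label{lem:vc}
Let $\mu_m$ be the empirical measure of $m$ i.i.d.~draws from a finitely supported distribution $\mu$ on $\R^k$. Then $\E\sup_U|\mu_m(U)-\mu(U)|\le C\sqrt{k/m}$, where $U$ ranges over linear subspaces. The same holds with $U\setminus\{0\}$ in place of $U$.
\end{lemma}
\begin{proof}
A set shattered by either class is linearly independent, so both classes have VC dimension at most $k$. The bound is the uniform law of large numbers for VC classes~\cite[Theorem~8.3.23]{vershynin}.
\end{proof}

\begin{lemma}
\label{lem:pool}
An i.i.d.~sample of size $n$ is distributed as a uniformly random $n$-element subset of an i.i.d.~pool of size $2n$. Given the pool, any event has probability at most $2\sqrt n$ times its probability when each pool point is instead selected by an independent fair coin.
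\end{lemma}
\begin{proof}
The first claim follows from exchangeability, and the second from $\binom{2n}{n}\ge4^n/(2\sqrt n)$.
\end{proof}

\paragraph{Disjoint bases.}
Families of vectors are indexed and may contain repetitions. Disjointness refers to indices.

\begin{lemma}
\label{lem:core}
For every finite family $F$ of vectors and every integer $B\ge1$, some subfamily $F'$ (possibly empty) contains $B$ disjoint bases of its own span and satisfies $|F\setminus F'|\le B(\rank F-\rank F')$.
\end{lemma}
\begin{proof}
By Edmonds's theorem~\cite{edmonds}, $F'$ contains $B$ disjoint bases if and only if $|F'\setminus F''|\ge B(\rank F'-\rank F'')$ for all $F''\subseteq F'$. So any $F'$ maximizing $|F'|-B\rank F'$ has both properties.
\end{proof}

The next lemma is a form of Hal\'asz's inequality~\cite{halasz}; see~\cite{fjz}. We include the short proof.

\begin{lemma}
\label{lem:halasz}
Suppose $v_1,\dots,v_{Bk}$ can be split into $B$ linearly independent families of size $k$, and let the $\xi_i$ be independent uniform signs. Then $\Pr(\sum_i\xi_iv_i=v)\le B^{-k/2}$ for every $v$.
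\end{lemma}
\begin{proof}
Identify the group generated by the $v_i$ with some $\Z^m$, and let $\theta$ be uniform on $[0,2\pi)^m$. By Fourier inversion, the probability is at most $\E\prod_i|\cos\langle\theta,v_i\rangle|$. Within each of the $B$ families, the phases $\langle\theta,v_i\rangle$ are independent and uniform modulo $2\pi$. By H\"older's inequality, the expectation is at most the $k$-th power of
\[
 \frac1\pi\int_{-\pi/2}^{\pi/2}\cos^Bt\,dt\ \le\ \frac1\pi\int_\R e^{-Bt^2/2}\,dt\ \le\ B^{-1/2}\,.\qedhere
\]
\end{proof}

In particular, a $\mathrm{Binomial}(m,1/2)$ variable with $m\ge1$ takes each value with probability at most $\min\{1/2,m^{-1/2}\}$.

\section{Proof of the optimal error rate}
\label{app:rate}

This section proves Theorem~\ref{thm:rate}. Let $N(u)$ be the multiplicity of the vector $u$ in the sample.

\subsection{Upper bound}

Let $G$ be the finite group of invertible linear maps $g$ of the span of the sample that satisfy $N(gu)=N(u)$ for all $u$ in that span. A sample vector is \emph{moved} if some $g\in G$ does not fix it.

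\begin{lemma}
\label{lem:moved}
The expected number of indices $i$ for which $x_i$ is moved is at most $C\sqrt{d^3n}$.
\end{lemma}

We first deduce the upper bound. Let $W$ be the span of the sample vectors that are not moved. A symmetry $S$ satisfies $SX=XM$ for some matrix $M$, and $M^\T$ restricts to an element $g\in G$. So every $w'$ equivalent to $\bar w$ satisfies $w'^\T x_i=\bar w^\T gx_i$ for all $i$, and thus agrees with $\bar w$ on $W$.

By Theorem~\ref{thm:gi}, Lemma~\ref{lem:int}, and~\eqref{eq:prec}, we have $\err_\alpha(\hat w)\le\cD(\R^d\setminus W)$ with probability at least $1-1/n$. Lemmas~\ref{lem:vc} and~\ref{lem:moved} now give
\[
 \E\,\err_\alpha(\hat w)\ \le\ \frac1n+C\sqrt{d/n}+C\sqrt{d^3/n}\,.
\]

\begin{proof}[Proof of Lemma~\ref{lem:moved}]
We may assume that $n$ is large, and we may discard events of probability $O(1/n)$.

\emph{A fixed map.}
Fix a pool as in Lemma~\ref{lem:pool}, and select points by fair coins. Let $g$ be a fixed injective map. Let $F$ be a set of $j$ distinct vectors $u$ with $gu\ne u$, each occurring at least $m\ge1$ times in the pool. Then
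\begin{equation}
 \Pr\bigl(N(gu)=N(u)\text{ for all }u\in F\bigr)\ \le\ \min\{1/2,m^{-1/2}\}^{j/2}\,.
 \label{eq:fixed}
\end{equation}
To see this, note that the arcs $u\to gu$ for $u\in F$ form disjoint paths and cycles, and each cycle has length at least two. Condition on the multiplicity of the last vertex of each path and of one vertex of each cycle. At least $j/2$ vectors of $F$ remain. Their multiplicities are independent binomials, and each must take a prescribed value.

\emph{Few distinct vectors are moved.}
Each $g\in G$ is specified by $d$ pool points that span its domain, together with their images. So there are at most $(2n)^{2d}$ candidates. For each candidate, apply~\eqref{eq:fixed} to the pool vectors in its domain that it does not fix. A union bound and Lemma~\ref{lem:pool} show that, with probability at least $1-1/n$, every $g\in G$ moves at most $Cd\log n$ distinct sample vectors. A uniformly random element of $G$ moves each moved vector with probability at least $1/2$. So at most $2Cd\log n$ distinct vectors are moved in all.

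\emph{Most heavy vectors are not moved.}
Let $\cA:=\{u\ne0:\cD(u)\ge n^{-2/3}\}$. With probability $1-O(1/n)$,
\begin{equation}
 N(u)\ge n^{1/3}/2\ \text{ for all }u\in\cA\,,\qquad N(u)\le6n^{1/3}\ \text{ for all non-zero }u\notin\cA\,.
 \label{eq:counts}
\end{equation}
The first claim is a Chernoff bound. For the second, take $h:=\lceil6n^{1/3}\rceil$ and note that $\sum_{0\ne u\notin\cA}\binom nh\cD(u)^h\le n^{2/3}2^{-h}$.

By Lemma~\ref{lem:core}, there is a non-random set $\cA_1\subseteq\cA$ that contains $60$ disjoint bases of its span, and whose complement $\cA_0:=\cA\setminus\cA_1$ has at most $60d$ elements. Fix these bases. We claim that, with probability $1-O(1/n)$, no element of $\cA_1$ is moved.

Suppose~\eqref{eq:counts} holds and $g\in G$ moves an element of $\cA_1$. Then $g$ moves an element of each basis. Let $t\ge1$ be the smallest number that it moves in any one basis, so that $g$ moves at least $60t$ elements of $\cA_1$. The restriction of $g$ to the span of $\cA_1$ is determined by those $t$ vectors and their images, because the rest of that basis is fixed. So there are at most $(2n)^{2t}$ candidates for the restriction. By~\eqref{eq:fixed} with $m=n^{1/3}/2$ and Lemma~\ref{lem:pool}, the total probability is at most
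\[
 2\sqrt n\sum_{t\ge1}(2n)^{2t}\,(n^{1/3}/2)^{-15t}\ =\ O(n^{-5/2})\,.
\]
This proves the claim.

\emph{Adding up.}
The moved vectors of multiplicity at most $6n^{1/3}$ account for $O(dn^{1/3}\log n)=O(d\sqrt n)$ indices. Let $u$ be any other moved vector, and let $v=gu\ne u$. Then $v$ is also moved, and $N(u)=N(v)>6n^{1/3}$. So $u$ and $v$ both lie in $\cA_0$.

Now fix distinct $u,v\in\cA_0$. Given $N(u)+N(v)=2m\ge2$, the two multiplicities are equal with probability at most $\binom{2m}m4^{-m}\le m^{-1/2}$. Hence, by Jensen's inequality and Cauchy--Schwarz,
\[
 \sum_{u\ne v\in\cA_0}\E\bigl[N(u)\,\mathbf 1\{N(u)=N(v)\}\bigr]
 \ \le\ \sum_{u\ne v\in\cA_0}\sqrt{\frac{n(\cD(u)+\cD(v))}2}
 \ \le\ |\cA_0|^{3/2}\sqrt n\ \le\ C\sqrt{d^3n}\,.\qedhere
\]
\end{proof}

\subsection{Lower bound}

Write $N_j:=N(e_j)$, $\mu:=n/d$, and $Y:=|\{j\ne1:N_j=N_1\}|$.

Condition on a sample with $Y>0$, and pick $j\ne1$ with $N_j=N_1$. Swapping $\bar w_1$ and $\bar w_j$ preserves both the law of $\bar w$ and the sorted responses. With constant probability $|\bar w_1-\bar w_j|>2\tau\ge2\alpha$, and then $\hat w_1$ cannot be within $\alpha$ of both values. So
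\[
 \Pr(|\hat w_1-\bar w_1|>\alpha)\ \ge\ c\Pr(Y>0)\,.
\]
The same bound holds for every coordinate, so it suffices to bound $\Pr(Y>0)$ from below.

The sum $N_1+N_2$ is even with probability $(1+(1-4/d)^n)/2\ge1/3$, and it exceeds $12\mu$ with probability at most $1/6$. Given that it equals an even number $m$, we have $N_1=N_2$ with probability at least $(2m+1)^{-1/2}$. Therefore $\E Y\ge cd/\sqrt{1+\mu}$.

Given $N_1+N_2+N_3=m$, Stirling's formula shows that the three counts agree with probability at most $C/(m+1)$. This sum is $\mathrm{Binomial}(n,3/d)$, so the expectation of $1/(m+1)$ is at most $\min\{1,1/(3\mu)\}$. Thus
\[
 \E Y^2\ \le\ \E Y+\frac{Cd^2}{1+\mu}\ \le\ \E Y+C(\E Y)^2\,.
\]
The second moment inequality gives
\[
 \Pr(Y>0)\ \ge\ \frac{(\E Y)^2}{\E Y^2}\ \ge\ c\min\{1,\E Y\}\ \ge\ c\min\bigl\{1,\sqrt{d^3/n}\bigr\}\,,
\]
which finishes the proof of Theorem~\ref{thm:rate}.\hfill\qed

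\end{document}
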